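# A DYNAMIC ALLOCATION PROBLEM WITH PAIRWISE INDEPENDENT PROJECTS AND NO OPTIMAL STRATEGY

Claude

*Autonomous unpublished manuscript*

> The continuous-time dynamic allocation (multiarmed bandit) problem has an optimal strategy when the projects are independent. With two projects, right-continuity of the joint filtration is enough. We show that neither result extends to three pairwise independent projects. For every $\varepsilon>0$ we construct three projects driven by pairwise independent Brownian motions, whose joint law has a density within $\varepsilon$ of $1$ with respect to Wiener measure, for which *no allocation strategy is optimal*, even if effort may be shared and the strategy may be randomized. The rewards are mutually independent step processes with values in $[1,1+\varepsilon]$, whose jumps accumulate only at time zero. We compute the value through a sequence of finite decision problems, and show that an optimal strategy would provide a strong solution of Tsirelson's equation.

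*Key words and phrases.* Multiarmed bandit problem, optional increasing path, existence of optimal controls, pairwise independence, Tsirelson's equation.

## 1. Introduction.

This paper asks how much of the theory of dynamic allocation in continuous time survives when the projects are slightly dependent. A decision-maker divides effort among $d$ projects. Each project runs on its own clock, and yields reward and information only while it is engaged. The aim is to maximize expected reward, discounted at a rate $\alpha>0$.

In *discrete time*, independence gives the optimal strategy its index form; see Gittins and Jones (1974), Whittle (1980), Varaiya, Walrand and Buyukkoc (1985) and Mandelbaum (1986). Independence is not needed for existence. With bounded rewards and finitely many choices at each step, dynamic programming produces an optimal strategy under any joint law.

In *continuous time*, existence is itself a theorem. The problem was solved for diffusions by Karatzas (1984), and formulated as the control of a multiparameter process by Mandelbaum (1987). El Karoui and Karatzas (1994) treat general independent projects with integrable rewards by means of strategies of index type. For the precise conditions under which such strategies are optimal, see also Kaspi and Mandelbaum (1998) and Bank and Küchler (2007).

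Three results go beyond independence. The first two are announced in the note added in proof to El Karoui and Karatzas (1994). For *decreasing* rewards, the filtrations may be arbitrary. For general rewards, independence may be replaced by a *conditional* independence of the type (F4) of Cairoli and Walsh (1975); this was carried out by El Karoui and Karatzas (1997), and in discrete time by Wang (2023). The third result concerns *two* projects. Here Mazziotto and Millet (1987) and Dalang (1990) prove existence without indices, and Dalang requires of the joint filtration only that it be complete and right-continuous.

One might therefore expect dependence to destroy the index form of an optimal strategy, but not its existence. We know of no earlier result that decides this for three projects. We show that existence fails, and that it fails arbitrarily close to independence.

The main result, Theorem 2.1, is as follows. We start with three independent Brownian projects with bounded rewards, for which a deterministic strategy is optimal. We then change the probability measure by a density uniformly close to $1$. The law of every *pair* of projects is unchanged, and so are the joint law of all three reward processes, the Gittins index processes and the class of strategies. After the change, the supremum of the expected reward is not attained. By the two-project theorem, three is the smallest number of projects for which this can happen.

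The mechanism is a sequence of stages $n=\dots,-2,-1,0$ that accumulate at time zero. At each stage the decision-maker may work ahead on one project in order to read a signal. Write $X_{n+1}=+1$ if this is done at stage $n$, and $X_{n+1}=-1$ otherwise. A fair sign $\gamma_n$ determines whether the new signal complements the one that could be bought at the previous stage, or substitutes for it. Optimality then forces

$$X_{n+1}=\gamma_nX_n,\qquad n\le 0. \tag{1.1}$$

This is the discrete form [Yor (1992)] of the equation of Tsirelson (1975), and it has no strong solution.

That obstruction is classical, and equations without strong solutions have arisen in other control problems [Cox and Robinson (2022)]. We also borrow the interchange arguments of scheduling theory [Smith (1956)], Bernstein's use of a product of signs to obtain pairwise independence, and the idea of complementary and substitutable signals [Börgers, Hernando-Veciana and Krähmer (2013)]. The new step is to force (1.1) within the bandit model, where each reward is adapted to its own project and effort may be divided in any way.

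Section 2 states the main result, and Section 3 constructs the projects. Section 4 replaces strategies by orderings of a countable set of jobs and splits the reward into stages. Section 5 solves the finite problem that arises at each stage. In Section 6 we compute the value and derive (1.1). Section 7 treats two projects and draws some consequences. Proofs are deferred to the Appendix; none of them uses an index theorem.

## 2. The problem and the main result.

We use the model of El Karoui and Karatzas (1994, Section 5). On a complete probability space, project $i\in\{1,\dots,d\}$ has a filtration $\mathbf F_i=\{\mathscr F_i(\theta)\}$ that satisfies the usual conditions. Its reward process $h_i$ is nonnegative and $\mathbf F_i$-progressively measurable, with $E\int_0^\infty e^{-\alpha\theta}h_i(\theta)\,d\theta<\infty$. For $r\in[0,\infty)^d$, set $\mathscr F(r)=\bigvee_i\mathscr F_i(r_i)$ and $|r|=\sum_i r_i$.

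An *allocation path* is a map $T:[0,\infty)\to[0,\infty)^d$ with increasing components and $|T(t)|=t$. Its components are necessarily $1$-Lipschitz. A *strategy* is a random allocation path such that

$$\{T(t)\le r\}\in\mathscr F(r)\qquad\text{for all } t\ge0,\ r\in[0,\infty)^d. \tag{2.1}$$

It is *pure* if it engages only one project at almost every time. A *randomized strategy* is defined in the same way on the product with an arbitrary probability space $(\Omega',\mathscr F',P')$, with $\mathscr F(r)$ replaced by the completion of $\mathscr F(r)\otimes\mathscr F'$. Ordinary strategies are a special case.

With $H(r):=\sum_i\int_0^{r_i}h_i(\theta)\,d\theta$, the reward of $T$ is

$$\mathscr R(T):=\sum_{i=1}^d\int_0^\infty e^{-\alpha t}h_i(T_i(t))\,dT_i(t)=\int_0^\infty\alpha e^{-\alpha t}H(T(t))\,dt. \tag{2.2}$$

The *value* $\Phi$ is the supremum of $E\mathscr R(T)$ over all strategies.

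**2.1. THEOREM.** *Let $d\ge3$, $\alpha>0$ and $\varepsilon\in(0,1)$. Let $Q$ be Wiener measure on $C([0,\infty);\mathbb R^d)$, and let $\mathbf F_i$ be the augmented filtration of the coordinate process $W_i$. There exist a probability measure $P$, equivalent to $Q$, and $\mathbf F_i$-progressively measurable rewards $h_i$ with values in $[1,1+\varepsilon]$, such that:*

(i) $|dP/dQ-1|\le\varepsilon$.

(ii) *Under $P$, any two of $W_1,\dots,W_d$ are independent standard Brownian motions, and $h_1,\dots,h_d$ are mutually independent, with the same laws as under $Q$.*

(iii) *Under $Q$, a deterministic pure strategy is optimal.*

(iv) *Under $P$, every randomized strategy $T$ satisfies $E\mathscr R(T)<\Phi$.*

**2.2. REMARK.** Under $P$, each $\mathbf F_i$ is a Brownian filtration, so it is quasi-left-continuous and starts from a trivial $\sigma$-field. Thus every hypothesis of El Karoui and Karatzas (1994) holds, except that their independence condition (6.1) is weakened to pairwise independence. Since $P$ and $Q$ have the same null sets, $\{\mathscr F(r)\}$ is the usual augmented filtration of $d$ independent Brownian motions. In particular, it is right-continuous.

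## 3. Construction of the projects.

Fix $\delta>0$. Throughout, $O(\delta)$ denotes a quantity bounded in modulus by an absolute constant times $\delta$. *All statements in Sections 3–6 are made for $\delta$ sufficiently small, depending only on $\varepsilon$.* Projects $4,\dots,d$ have $h_i\equiv1$. The first three are labeled modulo $3$.

**Jobs.** For every integer $n\le0$ there are three *jobs of level $n$*, called $B_n$, $K_n$ and $C_n$. There is also one job $K_1$ of level $1$. The jobs $K_n$ and $C_n$ belong to project $n$, and $B_n$ belongs to project $n-1$. The *reference order* $\prec_0$ is

$$\dots,\ B_{-1},K_{-1},C_{-1},\ B_0,K_0,C_0,\ K_1 .$$

Put $u_n:=\delta2^n$, and define the weight $u(J)$ and length $\ell(J)$ of a job by

$$u(B_n)=u(C_n)=u_n,\qquad u(K_n)=\delta u_n,\qquad 1-e^{-\alpha\ell(J)}=u(J).$$

The total length $L$ satisfies $e^{-\alpha L}\ge1-\sum_Ju(J)\ge1-5\delta$.

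We lay the jobs of each project end to end on its time axis, in the reference order, as half-open intervals that accumulate at $0$. The following consequence will be used several times:

$$\begin{gathered}K_n,\ C_{n-1},\ B_{n-1}\text{ lie on three different projects,}\\ \text{where they are followed by } C_n,\ B_n,\ K_{n+1},\text{ respectively }(n\le0).\end{gathered} \tag{3.1}$$

**Signs.** For each $n\le0$ we introduce six random signs, each *carried* by a job:

| sign | $\eta_n$ | $\xi_n$ | $\beta_n$ | $\gamma_n$ | $\mu_n$ | $\nu_n$ |
|---|---|---|---|---|---|---|
| carried by | $K_n$ | $K_{n+1}$ | $B_n$ | $B_{n-1}$ | $B_{n-1}$ | $B_{n-2}$ |

A sign carried by a job $J$ of project $i$ is the sign of the increment of $W_i$ over a nondegenerate compact interval in the interior of the third quarter of $J$. Distinct signs on a project use disjoint intervals. Under $Q$, the signs are therefore independent and fair.

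**The measure.** Set

$$S_n:=\mu_n\nu_n\cdot\begin{cases}94\,\eta_n\xi_n,&\gamma_n=+1,\\ 8\eta_n+94\,\xi_n,&\gamma_n=-1,\end{cases} \tag{3.2}$$

so that $|S_n|\le102$, and define

$$z_n:=1+u_n\beta_nS_n,\qquad \frac{dP}{dQ}=Z:=\prod_{n\le0}z_n. \tag{3.3}$$

From now on, $E$ and $E_Q$ denote expectation under $P$ and $Q$.

**Rewards.** Assign to the jobs the *mean rates*

$$\rho(C_n)=1-u_n,\quad \rho(B_n)=1-u_n+\delta\beta_n,\quad \rho(K_n)=1-5u_n\quad(n\le0),$$

and $\rho(K_1)=1-12u_0$. On a job $J=[a,a+\ell(J))$ of project $i$, let $g_i$ equal $0$ on the first half and $2$ on the third quarter. On the last quarter, let it equal the constant determined by

$$\int_0^{\ell(J)}\alpha e^{-\alpha\theta}g_i(a+\theta)\,d\theta=\rho(J)u(J). \tag{3.4}$$

This constant is $2+O(\delta)$, because both $\rho(J)$ and the discount factor in (3.4) are $1+O(\delta)$. It is deterministic unless $J=B_n$. In that case it depends only on $\beta_n$, which is revealed in the third quarter of $J$.

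Off the jobs, set $g_i=0$. Then $g_i$ is $\mathbf F_i$-progressively measurable, with values in $[0,3]$. We take $h_i:=1+\varepsilon g_i/3$, so that

$$\mathscr R(T)=\frac1\alpha+\frac{\varepsilon}{3\alpha}G(T),\qquad G(T):=\sum_i\int_0^\infty\alpha e^{-\alpha t}g_i(T_i(t))\,dT_i(t). \tag{3.5}$$

**3.1. LEMMA.** *The measure $P$ is a probability measure, and assertions* (i) *and* (ii) *of Theorem* 2.1 *hold.*

**3.2. REMARK.** The jobs $B_n$ and $C_n$ have the same expected mean rate, and $S_n$ indicates which of them should be done first. The short jobs $K_n$ and $K_{n+1}$ give information about $S_n$. If $\gamma_n=+1$, neither is informative without the other. If $\gamma_n=-1$, each is informative alone.

## 4. Reduction to schedules.

A *schedule* is a linear order $\prec$ on the jobs that agrees with $\prec_0$ on each project. Define

$$D(J):=\prod_{I\prec J}(1-u(I)),\qquad \Gamma(\prec):=\sum_J\rho(J)u(J)D(J).$$

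To *execute* a schedule, work on each job $J$ without interruption, starting at time $\sum_{I\prec J}\ell(I)$, and engage project $1$ after time $L$. The working intervals are disjoint and have total length $L$, so they fill $[0,L]$ up to a null set. By (3.4), the resulting path has $G=\Gamma(\prec)$.

Conversely, let $T$ be any allocation path. For a job $J$ of project $i$, let $\sigma(J)\in[0,\infty]$ be the first time at which $T_i$ reaches the midpoint of $J$. Order the jobs by $\sigma$, and break ties by $\prec_0$. This gives a schedule $\prec_T$.

**4.1. PROPOSITION.** *Every allocation path satisfies $G(T)\le\Gamma(\prec_T)$.*

Thus nothing is gained by sharing effort or by interrupting a job. We next record what (2.1) implies for $\prec_T$.

For each sign $\zeta$, let $\varphi_\zeta$ be the map that negates the increments of the relevant Brownian motion on the interval of $\zeta$. It leaves all other increments, and the coordinate in $\Omega'$, unchanged. These *flips* commute and preserve $Q$. Almost surely, $\varphi_\zeta$ reverses $\zeta$ and no other sign.

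Define $\hat\Gamma$ in the same way as $\Gamma$, but with the rates

$$\hat\rho(B_n):=1-u_n+\delta u_nS_n,\qquad \hat\rho(J):=\rho(J)\ \text{ for all other jobs.}$$

**4.2. LEMMA.** *Let $T$ be a randomized strategy.*

(a) *If $\zeta$ is carried by $J$, then almost surely $\varphi_\zeta$ leaves unchanged the ordered initial segment of $\prec_T$ up to and including $J$.*

(b) $E\Gamma(\prec_T)=E\hat\Gamma(\prec_T)$.

*Stage $n$* concerns the four jobs $B=B_n$, $K=K_n$, $C=C_n$ and $K'=K_{n+1}$. An *arrangement* $\pi$ is an ordering of these four in which $K$ precedes $C$. Let $\pi^\circ=(B,K,C,K')$, and let $D_\pi(J)$ be the product of $1-u(I)$ over the predecessors $I$ of $J$ in $\pi$.

For any job of level at least $n$, put $w_n(J):=[\hat\rho(J)-(1-u_n)]\,u(J)$. In particular,

$$w_n(B)=\delta u_n^2S_n,\quad w_n(C)=0,\quad w_n(K)=-4\delta u_n^2,\quad w_n(K')=-q_n\delta u_n^2, \tag{4.1}$$

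where $q_n=18$ for $n<0$ and $q_0=22$. Let $\Pi_n$ be the product of $1-u(I)$ over the jobs of level less than $n$. The *stage reward* is

$$f_n(\pi):=\Pi_n\sum_{J\in\{B,K,C,K'\}}w_n(J)\,[D_\pi(J)-D_{\pi^\circ}(J)]. \tag{4.2}$$

Let $N(\pi)\in\{0,1,2\}$ count those of $B$ and $C$ that come after $K'$. Up to errors $O(\delta)u_n$, the brackets in (4.2) for $B$, $K$ and $K'$ are $-u_n1_{\{C\text{ before }B\}}$, $u_n1_{\{K\text{ before }B\}}$ and $u_nN(\pi)$. With $c_n:=\Pi_n\delta u_n^3$, we obtain

$$\frac{f_n(\pi)}{c_n}=-S_n1_{\{C\text{ before }B\}}-4\cdot1_{\{K\text{ before }B\}}-q_nN(\pi)+O(\delta),\qquad \frac{c_n}{c_{n-1}}=8+O(\delta). \tag{4.3}$$

**4.3. PROPOSITION.** *Let $\prec$ be a schedule, and let $\pi_n$ be the arrangement that it induces at stage $n$. For any values $|S_n|\le102$,*

$$\hat\Gamma(\prec)\le\hat\Gamma(\prec_0)+\sum_{n\le0}f_n(\pi_n). \tag{4.4}$$

*Equality holds if, for every $n$, no job of level greater than $n$, except possibly $K_{n+1}$, precedes a job of level $n$.*

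## 5. A family of finite decision problems.

Fix $n\le0$ and the values of $\gamma_n$, $\mu_n$ and $\nu_n$. The remaining signs $(\eta,\xi,\beta)$ of stage $n$ are carried by $K$, $K'$ and $B$, respectively.

**5.1. DEFINITION.** A *plan* assigns an arrangement to each $(\eta,\xi,\beta)\in\{\pm1\}^3$, in such a way that reversing a sign does not change the arrangement up to and including the job that carries it. Every plan is *admissible at $x=-1$*. A plan is *admissible at $x=+1$* if it begins with $K$.

A plan is the same thing as a decision tree. Its first job is unaffected by any reversal and is therefore constant. By induction, each later job depends only on the signs carried by the jobs before it.

Write $\chi(\pi)=+1$ if $N(\pi)=2$, and $\chi(\pi)=-1$ otherwise. Define deterministic functions on $\{\pm1\}$ by $v_1\equiv0$ and

$$v_n(x):=\frac12\sum_{\gamma_n=\pm1}\ \max_{\pi(\cdot)\text{ admissible at }x}\ \sum_{\eta,\xi,\beta}\frac{z_n}{8}\,\big[f_n(\pi)+v_{n+1}(\chi(\pi))\big]. \tag{5.1}$$

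The maxima do not depend on $\mu_n$ or $\nu_n$. Indeed, a reversal of $\mu_n\nu_n$ in (3.2) is undone by reversing $\eta$ if $\gamma_n=+1$, and by reversing both $\eta$ and $\xi$ if $\gamma_n=-1$. These operations permute the admissible plans.

**5.2. PROPOSITION.** *For all $n\le0$, every maximizing plan in* (5.1) *satisfies*

$$N\equiv2\ \text{ if }\gamma_nx=+1,\qquad N\equiv0\ \text{ if }\gamma_nx=-1. \tag{5.2}$$

*As $n\to-\infty$, $v_n(+1)$ and $v_n(-1)$ converge to a common limit $v_*$.*

## 6. The value and Tsirelson's equation.

Let $T$ be a randomized strategy, and let $\pi_n$ be the arrangements induced by $\prec_T$. Define $X_{n+1}:=\chi(\pi_n)$ for $n\le0$. In other words,

$$X_n=+1\iff K_n\text{ is the first of } K_n,\ C_{n-1},\ B_{n-1}\text{ in }\prec_T. \tag{6.1}$$

**6.1. LEMMA.** *For $n\le0$, the variable $X_n$ is almost surely unchanged by the flips of $\gamma_n$, $\eta_n$, $\xi_n$ and $\beta_n$. Moreover,*

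$$E f_n(\pi_n)\le Ev_n(X_n)-Ev_{n+1}(X_{n+1}), \tag{6.2}$$

*and equality implies $X_{n+1}=\gamma_nX_n$ almost surely.*

**6.2. THEOREM.** *Under $P$, the supremum of $E\mathscr R(T)$ is the same over pure, general and randomized strategies. It equals*

$$\Phi=\frac1\alpha+\frac{\varepsilon}{3\alpha}\big[E\hat\Gamma(\prec_0)+v_*\big]. \tag{6.3}$$

*If a randomized strategy attains it, then its variables* (6.1) *satisfy* (1.1) *almost surely.*

**6.3. LEMMA.** *There is no randomized strategy whose variables* (6.1) *satisfy* (1.1) *almost surely.*

Together, the last two statements give part (iv) of Theorem 2.1.

**6.4. REMARK.** A nearly optimal strategy follows the reference order up to a very early stage $m$, sets $X_m=-1$, and obeys (1.1) from then on. Its last decision is $X_1=-\gamma_m\cdots\gamma_0$, which has no limit as $m\to-\infty$. Randomization does not help. One could toss a coin for $X_1$ and solve (1.1) backward, but the early decisions would then depend on signs that have not yet been observed.

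## 7. Two projects, and some consequences.

The next result shows that $d\ge3$ is necessary in Theorem 2.1. It is essentially due to Mazziotto and Millet (1987) and Dalang (1990). We include a short proof under the integrability assumption of Section 2.

**7.1. PROPOSITION.** *If $d=2$ and $\{\mathscr F(r)\}$ is right-continuous, then an optimal strategy exists. This applies to two Brownian filtrations under any measure equivalent to Wiener measure.*

The proof takes maxima and minima of strategies. These operations are available for $d=2$ because the set $\{r:|r|=t\}$ is then a line segment.

The example of Section 3 also limits approximation methods, such as time discretization. Their values may converge to $\Phi$, but then their strategies cannot converge.

**7.2. COROLLARY.** *In the example under $P$, let $T^k$ be strategies with $E\mathscr R(T^k)\to\Phi$. There is no subsequence along which $T^k(t)$ converges in probability for every $t$.*

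Finally, the two-parameter theory also allows reward fields that are not sums over projects. For such fields, existence fails with three parameters even when the filtrations are fully independent.

**7.3. COROLLARY.** *For $d\ge3$ independent Brownian motions, there is a continuous adapted random field $Y$, with $0\le Y(r)\le4|r|$, such that no strategy maximizes $E_Q\int_0^\infty\alpha e^{-\alpha t}Y(T(t))\,dt$.*

**7.4. REMARK.** Our rewards are step processes with infinitely many jumps near the origin. We do not know whether existence can fail, under an equivalent change of measure, for rewards that are smooth functions of the current values $W_i(\theta)$.

## APPENDIX

**PROOF OF LEMMA 3.1.** Since $\sum_nu_n|S_n|\le204\delta$, the product (3.3) converges uniformly and $1-204\delta\le Z\le e^{204\delta}$.

Fix $i\in\{1,2,3\}$. The jobs $B_n$, $B_{n-1}$, $B_{n-2}$ lie on different projects, so exactly one of $\beta_n,\mu_n,\nu_n$ is carried by project $i$. This sign is a factor of $z_n-1$ and appears nowhere else in $Z$. Integrating out these signs, first in the finite products, gives

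$$E_Q[Z\mid W_j,\ j\ne i]=1.$$

Thus $P$ is a probability measure, (i) holds, and $(W_j)_{j\neq i}$ has the same law under $P$ as under $Q$. Every pair of projects omits some $i\in\{1,2,3\}$, which proves the first part of (ii).

Integrating out the $\mu_n$ gives $E_Q[Z\mid\beta_n,\ n\le0]=1$. The rewards depend only on the $\beta_n$, so their joint law is the same as under $Q$. $\square$

**PROOF OF PROPOSITION 4.1.** Let $\Lambda$ be the disjoint union of the jobs, with Lebesgue measure, and let $\Lambda^+$ be the union of their second halves. For a point $x$ at position $\theta$ of project $i$, set $g(x)=g_i(\theta)$ and $\tau(x)=\inf\{t:T_i(t)\ge\theta\}\in[0,\infty]$. A change of variable gives

$$G(T)=\int_{\Lambda^+}\alpha g(x)e^{-\alpha\tau(x)}\,dx.$$

We order $\Lambda$ in two ways. The order $<_1$ compares jobs by $\prec_T$, and points within a job by position. The order $<_2$ compares values of $\tau$, and breaks ties by $<_1$. The two orders agree within each job.

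Let $t_j(x)$ be the measure of $\{y:y<_jx\}$. Then $\Gamma(\prec_T)=\int_{\Lambda^+}\alpha ge^{-\alpha t_1}$. Also $t_2\le\tau$, because $\{y:\tau(y)\le t\}$ has measure at most $|T(t)|=t$. Write $t_2=t_1+p-m$, where

$$p(x):=\operatorname{meas}\{y:x<_1y,\ y<_2x\},\qquad m(x):=\operatorname{meas}\{y:y<_1x,\ x<_2y\}.$$

Since $t_2\ge0$ and $t_1+p\le L$,

$$e^{-\alpha\tau}-e^{-\alpha t_1}\le\big[e^{-\alpha t_2}-e^{-\alpha(t_1+p)}\big]+\big[e^{-\alpha(t_1+p)}-e^{-\alpha t_1}\big]\le\alpha m-\alpha e^{-\alpha L}p. \tag{A.1}$$

Let $A$ be the measure of $\{(x,y)\in\Lambda^+\times\Lambda^+:x<_1y,\ y<_2x\}$. We claim that

$$\int_{\Lambda^+}m=A,\qquad\int_{\Lambda^+}p\ge2A. \tag{A.2}$$

Suppose that $y\in\Lambda^+$, $x<_1y$ and $y<_2x$. Then $x\in I$ and $y\in J$ for distinct jobs $I\prec_TJ$. If $x$ lay in the first half of $I$, we would have $\tau(x)\le\sigma(I)\le\sigma(J)\le\tau(y)$, and hence $x<_2y$. Therefore $x\in\Lambda^+$, which proves the equality in (A.2).

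The set measured by $p(x)$ is a union of initial segments of jobs. At most half of any such segment lies in $\Lambda^+$, which proves the inequality.

From (A.1) and (A.2),

$$G(T)-\Gamma(\prec_T)\le\alpha^2A\Big(\sup_{\Lambda^+}g-2e^{-\alpha L}\inf_{\Lambda^+}g\Big)=\alpha^2A\,(-2+O(\delta))\le0.\qquad\square$$

**PROOF OF LEMMA 4.2.** (a) Let $J$ lie on project $i$, let $b$ be the left endpoint of the interval of $\zeta$, and put $T'=T\circ\varphi_\zeta$. If $r_i\le b$, every event in the completion of $\mathscr F(r)\otimes\mathscr F'$ is almost surely invariant under $\varphi_\zeta$. Hence, outside one null set,

$$T(t)\le r\iff T'(t)\le r\qquad\text{for all rational } t \text{ and } r\text{ with }r_i\le b.$$

Let $t$ be rational with $T_i(t)<b$. Letting $r$ decrease to $T(t)$ gives $T'(t)\le T(t)$. Both vectors have coordinate sum $t$, so they are equal. By continuity, $T=T'$ on $\{t:T_i(t)<b\}$.

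Since $b$ lies beyond the midpoint of $J$, this set contains every finite $t\le\sigma(J)$. The two paths therefore give the same value to $\sigma(I)$ whenever either value is at most $\sigma(J)$. This proves (a).

(b) Put $Z^{(n)}:=Z/z_n$. The variables $Z^{(n)}$ and $S_n$ are invariant under the flip of $\beta_n$, and by (a) so is $D(B_n)$. Averaging over this flip gives

$$E[\beta_nD(B_n)]=E_Q\big[Z^{(n)}u_nS_nD(B_n)\big]=E[u_nS_nD(B_n)].$$

Multiply by $\delta u_n$ and sum over $n$. $\square$

**PROOF OF PROPOSITION 4.3.** Let $\prec^n$ list first the jobs of level less than $n$, in the reference order, and then the other jobs in the order $\prec$. Then $\prec^1$ is $\prec_0$. As $n\to-\infty$, the discount of each fixed job under $\prec^n$ tends to its discount under $\prec$. Dominated convergence gives $\hat\Gamma(\prec^n)\to\hat\Gamma(\prec)$. It therefore suffices to prove

$$\hat\Gamma(\prec^n)-\hat\Gamma(\prec^{n+1})\le f_n(\pi_n), \tag{A.3}$$

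with equality in the stated case.

Delete the jobs of level less than $n$. Let $D^+$ and $D^-$ be the discounts of the remaining jobs under $\prec^n$ and $\prec^{n+1}$. Both $\sum u(J)D^+(J)$ and $\sum u(J)D^-(J)$ equal $\int_0^{L'}\alpha e^{-\alpha t}dt$, where $L'$ is the total remaining length. We may thus subtract $1-u_n$ from every rate, and the left side of (A.3) becomes

$$\Pi_n\sum_{J\text{ of level}\,\ge n}w_n(J)\,[D^+(J)-D^-(J)]. \tag{A.4}$$

Let $\mathscr O$ be the set of jobs of level greater than $n$, other than $K'$, that precede some job of level $n$. Put $U:=\sum_{J\in\mathscr O}u(J)$. A job outside $\mathscr O\cup\{B,K,C,K'\}$ contributes nothing to (A.4).

Each $J\in\mathscr O$ precedes $B$ or $C$, because $K\prec C$. Consequently,

$$D^+(J)-D^-(J)\ge u_nD^+(J)\ge u_n/2.$$

Its level is at least $n+1$, so

$$w_n(J)\le[u_n-2u_n(1-102\delta)]\,u(J)\le-u_nu(J)/2.$$

The jobs of $\mathscr O$ thus contribute at most $-\Pi_nu_n^2U/4$.

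For each of $B,K,C,K'$, the bracket in (A.4) differs from that in (4.2) by at most $U$. Indeed, for a job of level $n$ we have $D^-=D_{\pi^\circ}$, while $D^+$ is $D_{\pi_n}$ times a factor in $[1-U,1]$. If $K'$ follows all jobs of level $n$, both of its brackets vanish. Otherwise every job of level greater than $n$ that precedes $K'$ lies in $\mathscr O$, and the two brackets differ by a factor in $[1-U,1]$.

By (4.1), the expression (A.4) is therefore at most

$$f_n(\pi_n)+\Pi_nu_n^2U\big(128\delta-\tfrac14\big)\le f_n(\pi_n).$$

If $\mathscr O$ is empty, (A.4) equals $f_n(\pi_n)$. $\square$

**PROOF OF PROPOSITION 5.2.** By the symmetry noted after (5.1), we may take $\mu_n\nu_n=1$.

*Step 1: a limiting problem.* Let $\eta,\xi,\beta$ be independent and fair, and consider the reward

$$S\,1_{\{B\text{ before }C\}}-4\cdot1_{\{K\text{ before }B\}}-k(N),\qquad k(0)=0,\quad k(1)=q_n,\quad k(2)=44. \tag{A.5}$$

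We maximize its mean by backward induction. Once $B$ or $C$ has been chosen, both indicators are settled. If $K'$ has not been chosen by then, it is strictly best to leave it last. Thus $N=1$ never occurs in an optimal plan, and $\beta$ plays no role. There are three possible first jobs.

*First job $B$.* The best continuation has $N=0$. Its value is the mean of $S$, which is $0$.

*First job $K$.* One pays $4$ and observes $\eta$. One may then choose between $B$ and $C$ at once, which is worth $(E[S\mid\eta])^+$. Alternatively, one may do $K'$ before choosing, which is worth $E[S^+\mid\eta]-44$.

- If $\gamma=+1$, these amounts are $0$ and $3$. Hence $N=2$, and the value is $-1$.
- If $\gamma=-1$, they are $8$ and $7$ for $\eta=+1$, and $0$ and $-1$ for $\eta=-1$. Hence $N=0$, and the value is $0$.

*First job $K'$.* Then $N=2$; one pays $44$ and observes $\xi$. One may then do $B$, which is worth $E[S\mid\xi]$. Alternatively, one may do $K$ before choosing, which is worth $E[S^+\mid\xi]-4$.

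- If $\gamma=+1$, the larger amount is $43$. The value is $-1$.
- If $\gamma=-1$, the larger amount is $94$ for $\xi=+1$, and $-4$ for $\xi=-1$. The value is $45-44=1$.

The results are collected below.

| first job | $B$ | $K$ | $K'$ |
|---|---|---|---|
| $\gamma=+1$ | $0$, with $N=0$ | $-1$, with $N=2$ | $-1$, with $N=2$ |
| $\gamma=-1$ | $0$, with $N=0$ | $0$, with $N=0$ | $1$, with $N=2$ |

At $x=+1$ only the column $K$ is available, and at $x=-1$ all three are. Every optimal plan of the limiting problem therefore satisfies (5.2). Averaged over $\gamma$, the optimal value is $-\frac12$ at $x=+1$ and $\frac12$ at $x=-1$.

The mean of (A.5) under any plan is a multiple of $\frac18$. Hence a plan that is not optimal loses at least $\frac18$.

*Step 2: the exact problem.* Put $e_0:=0$ and, for $n<0$,

$$e_n:=\frac{v_{n+1}(-1)-v_{n+1}(+1)}{c_n}-8.$$

We show by downward induction that $|e_n|\le\frac1{32}$, and obtain (5.2) along the way.

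Assume this bound at $n$. Subtract $v_{n+1}(-1)$ from the quantity maximized in (5.1), and divide by $c_n$. The weights $z_n/8$ sum to $1$ and equal $\frac18+O(\delta)$. Moreover, $S$ has mean zero under fair signs, and $2\cdot18+8=2\cdot22=44$. By (4.3), the normalized quantity equals the mean, under fair signs, of

$$\text{(A.5)}-e_n1_{\{N=2\}},$$

up to an error $O(\delta)$ whose constant does not depend on $n$.

For small $\delta$, it thus differs from the mean of (A.5) by less than $\frac1{16}$. Every exact maximizer is then optimal in Step 1, and so satisfies (5.2).

For each $x$, (5.2) gives $N\equiv2$ for exactly one value of $\gamma_n$. The term in $e_n$ is therefore the same for both values of $x$:

$$\frac{v_n(x)-v_{n+1}(-1)}{c_n}=-\frac x2-\frac{e_n}2+O(\delta). \tag{A.6}$$

It follows that $v_n(-1)-v_n(+1)=c_n(1+O(\delta))$. By (4.3), $e_{n-1}=O(\delta)$, again with an absolute constant. This closes the induction.

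Finally, (A.6) and $\sum_nc_n<\infty$ show that $v_n(-1)$ and $v_n(+1)$ converge to the same limit. $\square$

**PROOF OF LEMMA 6.1.** The four signs are carried by $B_{n-1}$, $K_n$, $K_{n+1}$ and $B_n$. By (3.1), an initial segment of $\prec_T$ that ends at one of these jobs contains at least one of $K_n,C_{n-1},B_{n-1}$. It therefore determines which of these three comes first. The invariance of $X_n$ now follows from Lemma 4.2(a).

By (3.1) again, $X_n=+1$ implies that $K_n$ precedes $C_n$, $B_n$ and $K_{n+1}$. In that case $\pi_n$ begins with $K$.

The four flips generate a group of order $16$ that preserves $Q$. Almost every orbit is parametrized by $(\gamma_n,\eta_n,\xi_n,\beta_n)$, and $X_n$, $\mu_n$, $\nu_n$ and $Z^{(n)}=Z/z_n$ are constant on it. On each half of the orbit where $\gamma_n$ is fixed, $\pi_n$ is a plan by Lemma 4.2(a). We have just seen that this plan is admissible at $X_n$. Averaging over orbits and using (5.1), we obtain

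$$\begin{aligned}E\big[f_n(\pi_n)+v_{n+1}(X_{n+1})\big]&=E_Q\Big[Z^{(n)}\sum_{\text{orbit}}\frac{z_n}{16}\big(f_n(\pi_n)+v_{n+1}(\chi(\pi_n))\big)\Big]\\&\le E_Q\big[Z^{(n)}v_n(X_n)\big]=Ev_n(X_n).\end{aligned}$$

The last step uses the fact that $z_n$ has average $1$ on each orbit.

Since $Z^{(n)}>0$, equality holds if and only if both plans are maximizers on almost every orbit. In that case (5.2) gives $X_{n+1}=\gamma_nX_n$. $\square$

**PROOF OF THEOREM 6.2.** Let $T$ be a randomized strategy, and let $\Delta_n\ge0$ be the difference between the two sides of (6.2). Since $v_1=0$ and $v_n(\pm1)\to v_*$, summation gives

$$\sum_{n\le0}Ef_n(\pi_n)=v_*-\sum_{n\le0}\Delta_n.$$

By (4.3), the series $\sum f_n(\pi_n)$ converges absolutely and uniformly. Proposition 4.1, Lemma 4.2(b) and Proposition 4.3 now yield

$$EG(T)\le E\hat\Gamma(\prec_0)+v_*-\sum_{n\le0}\Delta_n. \tag{A.7}$$

For the reverse bound, fix $m\le0$ and define $T^m$ as follows. First execute all jobs of level less than $m$ in the reference order. Then $X_m=-1$.

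At the start of stage $n=m,\dots,0$, the completed jobs will be those of level less than $n$, together with $K_n$ if $X_n=+1$. In particular, $\gamma_n$, $\mu_n$ and $\nu_n$ are known. Follow a maximizing plan in (5.1), chosen as a function of $(X_n,\gamma_n,\mu_n\nu_n)$, until level $n$ is finished. If $X_n=+1$, the first step of this plan has already been taken. By (5.2), $K_{n+1}$ is either done before both $B_n$ and $C_n$, or left for the next stage, so the description of the completed jobs persists. After stage $0$, do $K_1$ if it remains, and then engage project $1$ forever.

After its deterministic initial stretch, $T^m$ makes finitely many choices, each based on signs carried by completed jobs. Its course up to its exit from a box $[0,r]$ therefore depends only on $\mathscr F(r)$-measurable signs. Thus (2.1) holds, and $T^m$ is a pure strategy.

This strategy executes its own schedule, so $G(T^m)=\Gamma(\prec_{T^m})$. The schedule satisfies the equality condition of Proposition 4.3. For $n<m$ we have $\pi_n=\pi^\circ$, so $f_n(\pi_n)=0$. For $n\ge m$ the plans are maximizers on almost every orbit, so (6.2) is an equality. Hence

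$$EG(T^m)=E\hat\Gamma(\prec_0)+v_m(-1)\longrightarrow E\hat\Gamma(\prec_0)+v_*\qquad(m\to-\infty).$$

Together with (A.7) and (3.5), this proves (6.3) for all three classes of strategies. If $T$ attains the value, (A.7) forces every $\Delta_n$ to vanish, and Lemma 6.1 gives (1.1). $\square$

**PROOF OF LEMMA 6.3.** If (1.1) holds, then $X_1=\gamma_0\gamma_{-1}\cdots\gamma_nX_n$. By Lemma 6.1, the flip of $\gamma_n$ leaves $X_n$ unchanged. Hence

$$X_1\circ\varphi_{\gamma_n}=-X_1\quad\text{a.s., for every }n\le0. \tag{A.8}$$

Let $\mathscr G_b$ be generated by $\mathscr F'$ and the increments of $W$ after time $b$. As $b\downarrow0$, these $\sigma$-fields increase and generate the whole $\sigma$-field, up to null sets. There are therefore $b>0$ and a $\mathscr G_b$-measurable variable $F$ with $E_Q|X_1-F|<\frac12$.

For $n$ sufficiently negative, the interval of $\gamma_n$ lies in $(0,b)$, so $F\circ\varphi_{\gamma_n}=F$. The flip preserves $Q$, and thus $E_Q|X_1\circ\varphi_{\gamma_n}-X_1|<1$. By (A.8), this expectation equals $2$, a contradiction. $\square$

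**PROOF OF THEOREM 2.1.** Parts (i) and (ii) are Lemma 3.1. Part (iv) follows from Theorem 6.2 and Lemma 6.3.

For (iii), Lemma 4.2(a) gives $E_Q[\beta_nD(B_n)]=0$. Hence $E_Q\Gamma(\prec_T)=E_Q\hat\Gamma(\prec_T)$, where $\hat\Gamma$ is now formed with every $S_n$ replaced by $0$. Any arrangement other than $\pi^\circ$ has $K$ before $B$, or $N\ge1$. With $S_n=0$, (4.3) therefore gives $f_n\le0$. Propositions 4.1 and 4.3 show that executing $\prec_0$ is optimal under $Q$. $\square$

**PROOF OF PROPOSITION 7.1.** We first show that, for $d=2$, condition (2.1) is equivalent to

$$\{T_1(|r|)\le r_1\}\in\mathscr F(r)\quad\text{and}\quad\{T_1(|r|)\ge r_1\}\in\mathscr F(r)\qquad\text{for all }r. \tag{A.9}$$

Assume (2.1), and let $t_r=\max\{t:T(t)\le r\}$. The point $T(t_r)$ is $\mathscr F(r)$-measurable, since it is the supremum over rational $t$ of $T(t)1_{\{T(t)\le r\}}$. The two events in (A.9) are $\{T_2(t_r)=r_2\}$ and $\{T_1(t_r)=r_1\}$.

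Conversely, assume (A.9). The event $\{T(t)\le r\}$ is empty if $t>|r|$. If $t\le|r|$, then $\{T_1(t)\le r_1\}$ is either certain or belongs to $\mathscr F(r_1,t-r_1)\subseteq\mathscr F(r)$. The same argument applies to $T_2$.

Identify a strategy with its first component. Condition (A.9) is preserved by countable suprema. This is immediate for the first event. For the second, if $r_1>0$, write

$$\Big\{\sup_kT^k_1(|r|)\ge r_1\Big\}=\lim_{e\downarrow0}\ \bigcup_k\{T_1^k(|r|)\ge r_1-e\}.$$

The union belongs to $\mathscr F(r_1-e,r_2+e)$, so right-continuity applies. The case $r_1=0$ is trivial. By symmetry, (A.9) is also preserved by countable infima.

By (2.2),

$$\mathscr R(T\vee T')+\mathscr R(T\wedge T')=\mathscr R(T)+\mathscr R(T').$$

Hence the deficit $\Phi-E\mathscr R$ of $T\vee T'$ is at most the sum of the deficits of $T$ and $T'$. Also, $E\mathscr R$ is continuous under pointwise limits, by dominated convergence and the bound $H(T(t))\le H(t,t)$.

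Choose $T^k$ with deficit at most $2^{-k}$. Then $\sup_{k\ge j}T^k$ has deficit at most $2^{1-j}$, and $\limsup_kT^k$ is an optimal strategy. $\square$

**PROOF OF COROLLARY 7.2.** Suppose that such a subsequence exists. Pass to a further subsequence that converges almost surely at all rational times. By the Lipschitz property, it converges at all times to an allocation path $T$. With $\mathbf 1=(1,\dots,1)$, we have almost surely

$$\{T(t)\le r\}=\lim_{e\downarrow0}\ \liminf_k\{T^k(t)\le r+e\mathbf 1\}.$$

Right-continuity shows that $T$ is a strategy. By (2.2) and dominated convergence, $E\mathscr R(T)=\Phi$. This contradicts Theorem 2.1(iv). $\square$

**PROOF OF COROLLARY 7.3.** Under $Q$, the signs are conditionally independent given $\mathscr F(r)$. Their conditional means have versions that are continuous in $r$, with values in $[-1,1]$. Each $z_n$ is a multilinear polynomial in its own six signs. Therefore

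$$Z(r):=E_Q[Z\mid\mathscr F(r)]=\prod_{n\le0}E_Q[z_n\mid\mathscr F(r)]$$

is a uniformly convergent product of continuous fields. Put $Y(r):=Z(r)H(r)$. This field is continuous and adapted, and $0\le Y(r)\le(1+\varepsilon)^2|r|\le4|r|$.

Let $T$ be a strategy and fix $t$. Round each coordinate of $T(t)$ up to a multiple of $2^{-k}$, and call the result $R_k$. By (2.1), $\{R_k=r\}\in\mathscr F(r)$ for every grid point $r$. Hence $E_Q[ZH(R_k)]=E_QY(R_k)$.

Letting $k\to\infty$ and integrating in $t$ gives

$$E_Q\int_0^\infty\alpha e^{-\alpha t}Y(T(t))\,dt=E\mathscr R(T).$$

By Theorem 2.1(iv), the right side has no maximizer. $\square$
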